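# Horizon Limits of Data-Driven Abstractions for Linear Control Systems with Polyhedral Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic abstraction learned from sampled trajectories should remain valid under a controller that is chosen after the data have been collected. Coppola, Peruffo and Mazo obtain such a guarantee through probabilistic simulation relations, and pay a factor equal to the number of inputs at every time step. We ask how much of this cost is necessary. For nonlinear systems, a planar example shows that their bound is essentially optimal for random exploration. For invertible linear systems with polyhedral outputs and uniformly distributed initial states, the stable eigenvalues govern the cost instead. Let $\Lambda_-$ be the product of their inverse moduli. At fixed accuracy, $\Lambda_-^\tau\exp(O(\sqrt\tau\log\tau))$ short random trajectories make the abstraction valid until time $\tau$ under every output-feedback controller. For rational system data the bound improves to $\Lambda_-^\tau\exp(O(\sqrt{\tau\log\tau}))$. We construct a rational class on which both factors are necessary for every learner that reports no spurious behavior, even an adaptive one. On the same class, a probabilistic simulation relation requires exponentially more samples.

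## 1 Introduction

Finite abstractions allow controllers for dynamical systems to be designed by solving games on graphs. When no model is available, the abstraction can be assembled from sampled trajectories and given a probably approximately correct (PAC) guarantee. That guarantee refers to the distribution that produced the data. A controller changes the distribution, and it may run for much longer than the experiments did.

Coppola, Peruffo and Mazo [1] address both difficulties for deterministic systems with $q$ inputs. From random trajectories of length $H$, they bound the measure of the initial states from which *some* input sequence leaves the abstraction. Quantifying over input sequences costs a factor $q^H$. Extending the horizon to $\tau=H+T$ costs a further factor of order $(q/m_X^n)^T$, where $n$ is the dimension and $m_X\le 1$ is a lower Lipschitz constant. They observe that the inequality behind the first factor can be an equality.

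However, the offending input sequence may depend on the exact initial state, whereas a controller obtained from the abstraction sees only output symbols. The objective of this work is to find how many samples are needed to cover all such controllers.

**Contributions.** We consider invertible linear dynamics, polyhedral outputs and uniformly distributed initial states. Let $\Lambda_-$ be the product of the inverse moduli of the eigenvalues inside the unit disc. Our lower bounds concern learners that report no spurious behavior.

1. *Upper bound.* With all parameters other than the horizons fixed, the unmodified abstraction of [1] covers every output-feedback controller after
$$\min(q,\Lambda_-)^H\,\Lambda_-^T\,\exp\big(O(\sqrt\tau\log\tau)\big)$$
samples. For rational data the last factor is $\exp(O(\sqrt{\tau\log\tau}))$ (Theorem 5).
2. *The exponential factor is optimal.* It is attained by scalar systems for every $q\ge2$ and $\Lambda_-\ge1$. The rate $\Lambda_-^\tau$ is attained for every invertible state matrix, with suitable inputs and outputs (Theorem 7).
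3. *The subexponential factor is optimal for rational data.* An explicit three-dimensional class has sample complexity $\Lambda_-^\tau\exp(\Theta(\sqrt{\tau\log\tau}))$, even with adaptive experiments. On this class, the probabilistic simulation relation of [1] needs $\Omega((5\Lambda_-)^\tau/\tau)$ samples (Theorem 10).
4. *Linearity cannot be dropped.* For a planar quadratic system, open-loop experiments, accuracy $\epsilon\le1/8$ and $T\le1/\epsilon$, the bound of [1] is optimal up to a constant factor (Proposition 12).

For example, when all eigenvalues lie on the unit circle, the bounds of [1] certify a horizon of order $\log N$ from $N$ samples. For rational data we obtain order $(\log N)^2/\log\log N$, and this is best possible in the worst case.

**Related Work.** The abstractions considered here are the $\ell$-complete ones of [4]. Data-driven versions for autonomous systems, including conditions for extending the horizon, appear in [2,3], and [1] adds control inputs. Nazeri, Soudjani and Abate [5] recently obtained PAC guarantees that hold simultaneously for all controllers acting on a partition. Their argument uses additive noise with bounded density and does not apply to deterministic systems. We are not aware of matching upper and lower bounds in the deterministic setting.

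Our main tool counts the input sequences that one feedback law can generate. Its exponential term, the product of the unstable eigenvalue moduli, is familiar from data-rate theorems [6]. The closest results are the entropy bounds of Buzzi [7,8] and Kruglikov and Rypdal [9], from which we take the idea of separating expansion from the multiplicity of discontinuities. Those results give asymptotic exponential rates for a fixed piecewise affine map. We need a finite-time remainder that is uniform over systems and over controllers with unlimited memory. To obtain it we use a variant of Goemans' lemma on geometrically decreasing subset sums, reported in [10].

The use of feedback to extract information from a quantized output goes back to Delchamps [11], and reachability with quantized inputs is studied in [12]. Our steering lemma is a Gaussian-integer version of expansion in a rational base; compare [13]. The dynamics in Proposition 12 is a controlled form of an example of Buzzi [8], reproduced in [9, Example 5].

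**Organisation.** Section 2 recalls the setting of [1], and Section 3 states the problem. Section 4 gives the upper bound and Section 5 the lower bounds. Section 6 examines the assumptions through two examples, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Notation and Preliminaries

Norms are Euclidean or spectral unless indicated, and logarithms are natural. We write $\mathrm i$ for the imaginary unit. The positive constants $c,C$ may change between statements and never depend on a time horizon.

### 2.1 Dynamical Models

A system $\Sigma$ is given by
$$x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t).$$
The domain $\mathcal X\subset\mathbb R^n$ is a compact box with nonempty interior, and $x_0$ is drawn from the uniform probability measure $\mu$ on $\mathcal X$. The input set $\mathcal U$ has $q\ge2$ elements, and the output set is finite. As in [1], a trajectory that leaves $\mathcal X$ is absorbed and emits $y_{\rm abs}$ from then on.

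**Assumption 1.** The dynamics is $f(x,u)=Ax+b_u$, with $A$ invertible and $\|A\|\le L$. There are $F$ nonconstant affine functions $c_i^\top x-d_i$ whose signs determine whether $x\in\mathcal X$ and, if so, the value $h(x)$.

We say that the data are *rational* if $A$, the $b_u$ and the $c_i$ have rational entries. The offsets $d_i$ may still be arbitrary. If $\xi_1,\dots,\xi_n$ are the eigenvalues of $A$, we set
$$\Lambda_+\doteq\prod_j\max(1,|\xi_j|),\qquad \Lambda_-\doteq\prod_j\max(1,|\xi_j|^{-1})=\frac{\Lambda_+}{|\det A|}.$$

### 2.2 Abstractions from Random Exploration

Fix a memory length $\ell\ge0$. An $H$-*behavior* is a sequence $y_0u_0y_1\dots u_{H-1}y_H$ generated by $\Sigma$. Its *tiles* are the subsequences $y_{k-\ell-1}u_{k-\ell-1}\dots u_{k-1}y_k$ for $0\le k\le H$, padded with $\diamond$ at negative times. We disregard tiles that begin with $y_{\rm abs}$, since they are known in advance. Let $\Pi(\Sigma)$ be the set of all tiles of $\Sigma$, and let $M=|\Pi(\Sigma)|$.

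A set of tiles $\hat\Pi$ defines an $\ell$-complete abstraction, which reproduces a behavior when all of its tiles belong to $\hat\Pi$. *Random exploration* draws $N$ independent $H$-behaviors, with $H\ge\ell+1$ and uniformly random inputs, and returns the set of observed tiles.

Let $e_H(\hat\Pi)$ be the probability that a new behavior drawn in this way has a tile outside $\hat\Pi$. Define also
$$\mathcal V_H(\hat\Pi)\doteq\{x_0\in\mathcal X:\ \text{some sequence in }\mathcal U^H\text{ produces a tile outside }\hat\Pi\}.$$
This is the violation set of the probabilistic simulation relation in [1]. The alternating simulation guarantee there is obtained by bounding its measure. Each of its points has at least one violating input sequence, so
$$\mu(\mathcal V_H)\le q^He_H. \tag{1}$$
If $\|f(x,u)-f(x',u)\|\ge m_X\|x-x'\|$, then [1, Section 5 and Appendix] also gives
$$\mu(\mathcal V_{H+T})\le\nu(\lambda)\,\mu(\mathcal V_H),\qquad\lambda=q/m_X^n, \tag{2}$$
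where $\lambda^T\le\nu(\lambda)\le3\lambda^T$ for $\lambda\ge2$. We use (2) only for comparison.

In [1], scenario theory bounds $e_H$ after the data are seen. We also use an elementary a priori bound. A fixed subset of $\Pi(\Sigma)$ with $e_H>\eta$ is returned with probability at most $\exp(-N\eta)$, and there are $2^M$ subsets. Hence, with probability at least $1-\beta$,
$$e_H(\hat\Pi)\le\frac{M+\log(1/\beta)}N. \tag{3}$$

## 3 Problem Statement

A *controller* chooses $u_t$ as a function of $y_0,\dots,y_t$. Every controller refined from an $\ell$-complete abstraction has this form.

**Definition 2 (Closed-loop risk).** The risk of $\hat\Pi$ on $\Sigma$ until time $\tau$ is
$$\mathcal R_\tau(\hat\Pi)\doteq\max_{\text{controllers}}\ \mu\{x_0:\ \text{the closed-loop }\tau\text{-behavior has a tile outside }\hat\Pi\}.$$

Randomized controllers give the same maximum. If a controller enforces a specification on the abstraction until time $\tau$, it does so on $\Sigma$ with probability at least $1-\mathcal R_\tau$. This remains true when the controller and the specification are chosen after seeing the data. Clearly $\mathcal R_\tau\le\mu(\mathcal V_\tau)$.

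**Definition 3 (Learner).** A learner observes $N$ behaviors of length $H$, each from a fresh initial state with law $\mu$, and returns a set $\hat\Pi$. An *adaptive* learner chooses a controller for each experiment. An *open-loop* learner chooses an input sequence for each experiment. Both may use randomness and earlier observations. A learner is $(\epsilon,\tau)$-*successful* on a class of systems if, for every $\Sigma$ in the class, with probability at least $3/4$,
$$\hat\Pi\subseteq\Pi(\Sigma)\qquad\text{and}\qquad\mathcal R_\tau(\hat\Pi)\le\epsilon.$$

Some condition like the first is needed, since the set of all conceivable tiles has zero risk and is useless for synthesis. Random exploration is an open-loop learner that always satisfies it.

We seek the least $N$ for which a successful learner exists. Throughout, $0<\epsilon<1$ and $\tau=H+T$, with $H\ge\ell+1$ and $T\ge0$.

## 4 Guarantees Beyond the Sampling Horizon

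Inequalities (1) and (2) account for all $q^t$ input sequences of length $t$. On a linear system, a single controller can use only a limited number of them. For $T\ge2$, define
$$\Gamma_T\doteq\begin{cases}\exp(C\sqrt T\log T)&\text{in general},\\ \exp(C\sqrt{T\log T})&\text{for rational data},\end{cases}$$
and let $\Gamma_0=\Gamma_1=\Gamma_2$. In the first case $C$ depends only on $\mathcal X,L,F,q$. In the second it may also depend on $A,b_u,c_i$, but not on the offsets $d_i$.

**Proposition 4.** *Under Assumption 1, the constant $C$ can be chosen so that the following holds. For every controller, $T\ge0$ and $\delta\in(0,1)$, there is a set $E\subset\mathcal X$ with $\mu(E)\le\delta$ such that, for every $t\le T$, the initial states outside $E$ generate at most*
$$\Gamma_T\,\delta^{-16n}\Lambda_+^t$$
*distinct input sequences $u_0\dots u_{t-1}$.*

The proof is in the Appendix. Informally, to learn more than the unstable modes reveal, a controller must place an output boundary across its current uncertainty set. Input sequences of length $k$ can shift a boundary at only $O(k)$ well-separated length scales. At every other scale, the controller must either spend more than $k$ steps or be lucky. It therefore passes through $O(k+T/k)$ scales, and we take $k$ near $\sqrt T$.

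**Theorem 5.** *Let Assumption 1 hold. After enlarging $C$, every set of tiles and every $\delta\in(0,1)$ satisfy*
$$\mathcal R_{H+T}\le\delta+\Gamma_T\,\delta^{-16n}\Lambda_-^T\,\mu(\mathcal V_H), \tag{4}$$
$$\mathcal R_\tau\le\delta+\Gamma_\tau\,\delta^{-16n}q^{\ell+1}\min(q,\Lambda_-)^H\Lambda_-^T\,e_H. \tag{5}$$
*In particular, random exploration achieves $\mathcal R_\tau\le\epsilon$ with probability at least $1-\beta$ whenever*
$$N\ge(2/\epsilon)^{16n+1}q^{\ell+1}\big(M+\log(1/\beta)\big)\,\Gamma_\tau\min(q,\Lambda_-)^H\Lambda_-^T. \tag{6}$$

*Proof.* Fix a controller and take $E$ from Proposition 4. Suppose that a missing tile ends at time $k\le H+T$. If $k\le H$, then $x_0\in\mathcal V_H$. Otherwise the same tile occurs in the $H$-behavior starting from $x_{k-H}$, because $H\ge\ell+1$. In both cases $x_t\in\mathcal V_H$ for some $t\le T$.

For a fixed input sequence, the map $x_0\mapsto x_t$ is affine until absorption, with determinant $(\det A)^t$. Summing over the sequences in Proposition 4 gives
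$$\mu\{x_0\notin E:\ x_t\in\mathcal V_H\}\le\Gamma_T\,\delta^{-16n}\,\frac{\Lambda_+^t}{|\det A|^t}\,\mu(\mathcal V_H).$$
The fraction equals $\Lambda_-^t\le\Lambda_-^T$. Summing over $t$ and absorbing the factor $T+1$ into $\Gamma_T$ proves (4).

If $q\le\Lambda_-$, then (5) follows from (4) and (1). Otherwise, apply (4) with horizons $\ell+1$ and $\tau-\ell-1$, and use $\mu(\mathcal V_{\ell+1})\le q^{\ell+1}e_{\ell+1}\le q^{\ell+1}e_H$. Finally, (6) follows from (3) and (5) with $\delta=\epsilon/2$. ∎

For control purposes, (4) replaces (2), and (5) can be combined with the scenario bound of [1]. Every eigenvalue has modulus at least $m_X$, so $\Lambda_-\le\lambda/q$ whenever $m_X\le1$. Beyond the domain and the number of inputs, the general form of the bound requires only upper bounds on $\Lambda_-$, $L$ and $F$.

## 5 Lower Bounds

All lower bounds use the following standard indistinguishability argument.

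**Lemma 6.** *Let a class contain a system $\Sigma_0$ and systems $\Sigma_\theta$ indexed by a random parameter $\theta$. Suppose that:*

*(a) for every $\theta$, the set $\Pi(\Sigma_0)$ has risk $\mathcal R_\tau>\epsilon$ on $\Sigma_\theta$;*

*(b) for every experiment available to the learner, $\Sigma_0$ and $\Sigma_\theta$ produce different $H$-behaviors from the same $x_0$ with probability at most $p$, taken over independent $\theta$ and $x_0\sim\mu$.*

*Then every $(\epsilon,\tau)$-successful learner has $N\ge1/(2p)$. The same holds if $\mathcal R_\tau$ is replaced by $\mu(\mathcal V_\tau)$ in both (a) and Definition 3.*

*Proof.* Run the learner on both systems with the same internal randomness and initial states. Each experiment in the run on $\Sigma_0$ is chosen independently of $\theta$ and of its own initial state. The two runs therefore differ with probability at most $Np$. With probability at least $3/4-Np$, the run on $\Sigma_\theta$ returns a subset of $\Pi(\Sigma_0)$, which fails by (a). Hence $3/4-Np\le1/4$. ∎

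In this section, $\Sigma_\theta$ is obtained from $\Sigma_0$ by *marking* a set $K_\theta$, that is, by changing the output on $K_\theta$ to a new symbol $\bot$. One may think of $K_\theta$ as an unknown obstacle. Condition (a) holds if a controller for $\Sigma_0$ drives a set of measure greater than $\epsilon$ into $K_\theta$ by time $\tau$. Condition (b) holds for adaptive learners with
$$p=(H+1)\sup_x\Pr(x\in K_\theta). \tag{7}$$
For these systems, the argument uses the inclusion in Definition 3 only to prevent the learner from reporting $\bot$ when there is no obstacle.

### 5.1 The Exponential Factor

For $\Lambda\ge1$, consider the scalar dynamics
$$\mathcal X=[0,1],\qquad f(x,u)=\frac x\Lambda+\frac{1-1/\Lambda}{q-1}\,u,\qquad u\in\{0,\dots,q-1\}. \tag{8}$$
It has $\Lambda_-=\Lambda$.

**Theorem 7.** *The following bounds hold for every adaptive $(\epsilon,\tau)$-successful learner.*

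*(i) On the class with dynamics (8), constant output and at most one marked interval,*
$$N\ge\frac{\min(q,\Lambda)^H\Lambda^T}{4(H+1)}.$$

*(ii) For every $\mathcal X$ and every invertible $A$, there are finitely many vectors $b_u$, a uniform output grid and $c>0$ such that $N\ge c\Lambda_-^\tau/H$ on the class with these data and at most one marked parallelepiped.*

*Proof.* (i) Write $f_{\mathbf u}$ for the map induced by an input sequence $\mathbf u$. If $\Lambda\le q$, the intervals $f(\mathcal X,u)$ cover $\mathcal X$. Each $\theta\in\mathcal X$ then lies in $f_{\mathbf u}(\mathcal X)$ for some $\mathbf u\in\mathcal U^\tau$. That sequence drives every state into $K_\theta=\{x\in\mathcal X:|x-\theta|\le\Lambda^{-\tau}\}$. For uniform $\theta$, (7) gives $p\le2(H+1)\Lambda^{-\tau}$.

If $\Lambda>q$, the intervals $f(\mathcal X,u)$ are disjoint. Take $\theta$ uniform in $\mathcal U^\tau$ and $K_\theta=f_\theta(\mathcal X)$, so that (a) holds. On $\Sigma_0$ the output is constant, so each controller applies a fixed sequence. For $x_t\in K_\theta$, the first $t$ applied inputs must equal the last $t$ letters of $\theta$. Moreover, $x_0$ must lie in an interval of length $\Lambda^{t-\tau}$ determined by $\theta$. For $t\le H$ this has probability at most $q^{-t}\Lambda^{t-\tau}\le q^{-H}\Lambda^{-T}$. Sum over $t$ and apply Lemma 6.

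(ii) Translate so that $0$ is interior to $\mathcal X$. Write $\mathbb R^n=E_-\oplus E_+$, where $E_-$ is the stable subspace and $E_+$ is the invariant subspace of the remaining eigenvalues. Choose full-dimensional parallelepipeds $P_\pm\subset E_\pm$, centered at $0$, so small that
$$P_-+2A^tP_-+P_+\subset\mathcal X\qquad\text{for all }t\ge0.$$
Let $\{b_u\}=W_-+W_+$, where $W_\pm$ are finite nets of large balls in $E_\pm$. If the nets and the grid are fine enough, then $P_-\subset AP_-+W_-$, and every grid cell $Q$ has vectors $b_\pm(Q)\in W_\pm$ with
$$AQ+b_-(Q)+b_+(Q)\subset P_-+P_+.$$

Given $\theta\in P_-$, work backwards to find $\theta_1,\dots,\theta_\tau=\theta$ in $P_-$ with $\theta_{t+1}-A\theta_t\in W_-$. On observing $Q$, apply $b_-(Q)+b_+(Q)$ at time $0$, and $\theta_{t+1}-A\theta_t+b_+(Q)$ at time $t\ge1$. By induction, $x_t\in\theta_t+2A^{t-1}P_-+P_+\subset\mathcal X$ for $1\le t\le\tau$. Every state is therefore driven into
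$$K_\theta=\theta+2A^{\tau-1}P_-+P_+.$$
For $\theta$ uniform in $P_-$, a fixed point lies in $K_\theta$ with probability at most $2^n\Lambda_-^{1-\tau}$. Apply (7) and Lemma 6. ∎

### 5.2 The Subexponential Factor

One might expect that $\Gamma_\tau$ can be replaced by a polynomial. A planar rotation shows otherwise. Identify $\mathbb R^2$ with $\mathbb C$, and let
$$\begin{gathered}f(z,u)=\omega z+u,\qquad\omega=\frac{3+4\mathrm i}5,\\ \mathcal X=[-20,20]^2,\qquad\mathcal U=\{u\in\mathbb Z[\mathrm i]:|u|\le30\}.\end{gathered} \tag{9}$$
The output is the cell of the unit grid containing $z$. Cells have the form $[a,a+1)\times[b,b+1)$ with integers $a,b$, and are closed along the boundary of $\mathcal X$. In particular, the output shows whether $\operatorname{Im}z\ge0$.

**Lemma 8.** *For $k\ge1$ and $|v|\le26$, some input sequence of length $k$ drives (9) from $0$ to within $\rho_k\doteq5^{-(k-1)/2}$ of $v$, with $|z_t|<2$ for $t<k$.*

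*Proof.* Let $g=2+\mathrm i$, so that $\omega=g/\bar g$, and let $\mathcal L_j=\bar g^{-j}\mathbb Z[\mathrm i]$. Choose $z_k\in\mathcal L_{k-1}$ within $\rho_k$ of $v$, and work backwards.

Suppose $z_{j+1}=a/\bar g^j$, with $a\in\mathbb Z[\mathrm i]$ and $j\ge1$. Since $g$ and $\bar g$ are coprime, the Gaussian integers $u$ for which $g$ divides $a-u\bar g^j$ form a coset of $g\mathbb Z[\mathrm i]$. One of them, $u_j$, lies within $\sqrt{5/2}<2$ of $z_{j+1}$. Then $z_j=(z_{j+1}-u_j)/\omega$ belongs to $\mathcal L_{j-1}$ and has modulus less than $2$. Finish with $u_0=z_1\in\mathbb Z[\mathrm i]$. All inputs have modulus at most $26+1+2<30$. ∎

Under any fixed input sequence, (9) preserves area. Feedback can nevertheless compress the whole domain into a very small disc, as the next proposition shows. Its proof is in the Appendix.

**Proposition 9.** *There is $c>0$ such that, for all large $\tau$ and all $|\theta|\le2$, some controller keeps every trajectory of (9) in $\mathcal X$ until time $\tau$ and achieves*
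$$|z_\tau-\theta|\le r_\tau\doteq\exp(-c\sqrt{\tau\log\tau}).$$

For rational $\Lambda\ge1$, define a class $\mathfrak S_\Lambda$ as follows. Its dynamics is the product of (9) and of (8) with $\lceil\Lambda\rceil+1$ inputs. Its output is the grid cell of $z$, with at most one marked axis-parallel box. Thus $n=3$, $\Lambda_-=\Lambda$, and only the box is unknown.

**Theorem 10.** *Fix $\ell$, $\epsilon$ and a rational $\Lambda\ge1$. For all large $\tau$, uniformly over $\ell+1\le H\le\tau$, the least number of experiments of an $(\epsilon,\tau)$-successful learner on $\mathfrak S_\Lambda$ is*
$$\Lambda^\tau\exp\big(\Theta(\sqrt{\tau\log\tau})\big).$$
*Random exploration attains the upper bound, and the lower bound holds for adaptive learners. If $\mu(\mathcal V_\tau)\le\epsilon$ is required in place of $\mathcal R_\tau\le\epsilon$, every adaptive learner needs*
$$N\ge\frac{(5\Lambda)^\tau}{400(H+1)}.$$

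*Proof.* The data are rational, the normals $c_i$ are coordinate vectors, and $F$ and $M$ are bounded over the class. The upper bound follows from (6).

For the lower bound, draw $(\theta,\theta')$ uniformly from $[0,1]^2\times[0,1]$. Mark the box centered there with half-sides $r_\tau,r_\tau,\Lambda^{-\tau}$, intersected with the domain. Proposition 9 and the input sequence from the first case of Theorem 7(i) together drive every state into this box. By (7), $p\le8(H+1)r_\tau^2\Lambda^{-\tau}$. Lemma 6 gives the claim, since $H\le\tau$.

For $\mathcal V_\tau$, the input sequence may depend on the exact initial state. One input achieves $|z_1|\le2$. Lemma 8, with $k=\tau-1$ and $v=\theta-\omega^{\tau-1}z_1$, then gives $|z_\tau-\theta|\le\rho_{\tau-1}$ without leaving the domain. We may therefore replace $r_\tau$ by $\rho_{\tau-1}$, which gives $p\le200(H+1)(5\Lambda)^{-\tau}$. ∎

In particular, no analysis that proceeds by bounding $\mu(\mathcal V_\tau)$ can recover Theorem 5.

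## 6 Examples

**A Known Grid.** For random exploration, the subexponential factor does not depend on a hidden obstacle. It also occurs when the output map is a known uniform grid.

**Proposition 11.** *Consider the systems with the domain, inputs and grid of (9), and with dynamics*
$$f(z,u)=\omega(z+\eta)-\eta+u,\qquad0\le\eta\le\tfrac12.$$
*For large $\tau$, every open-loop $(\epsilon,\tau)$-successful learner on this class needs $N\ge\exp(c\sqrt{\tau\log\tau})$.*

*Proof.* Compare $\eta=0$ with $\eta=4r_{\tau-1}$. For $\eta=0$, the input $0$ never takes the cell $[-1,0)^2$ to the closed upper half-plane, because $\operatorname{Im}(\omega z)=(4\operatorname{Re}z+3\operatorname{Im}z)/5$.

For $\eta>0$, put $z'=z+\eta$. The transition just excluded now occurs whenever $z'$ is inside the triangle with vertices $0$, $\eta$ and $\eta(1-4\mathrm i/3)$. Its inradius is $\eta/3>r_{\tau-1}$.

The variable $z'$ follows (9), and $\operatorname{Im}z'=\operatorname{Im}z$. The controller constructed for Proposition 9 therefore applies to $z'$. Indeed, its first input gives $|z_1'|\le\sqrt2+\eta<2$, after which it reads only the sign of the imaginary part and keeps $|z'|\le18$. Steering to the incenter by time $\tau-1$ and then applying $0$ produces the new transition from every initial state. This verifies condition (a) of Lemma 6.

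Under a fixed input sequence, the two systems stay within distance $|\omega^t-1|\eta\le2\eta$ until absorption. Their outputs can first differ only when the unperturbed state is within $2\eta$ of a cell boundary. Since $z_0\mapsto z_t$ preserves area, condition (b) holds with $p=O(H\eta)$. ∎

**A Nonlinear System.** Let $0<\epsilon\le1/8$, and consider
$$f((v,z),u)=\Big(\frac v2-\epsilon uz^2,\ \frac z2\Big),\qquad\mathcal X=[-1,1]\times[0,1],\qquad\mathcal U=\{\pm1\}. \tag{10}$$
The output is the sign of $v$, with $\operatorname{sign}0=1$. This system is contracting and control-affine. It has lower Lipschitz constant $m_X=1/2-2\epsilon$, so $\lambda=8/(1-4\epsilon)^2$ in (2).

**Proposition 12.** *On the class given by (10) with at most one marked box, every open-loop $(\epsilon,\tau)$-successful learner needs*
$$N\ge\frac3{32}\cdot\frac{2^H8^T}\epsilon.$$

*Proof.* The static feedback $u=\operatorname{sign}v$ leaves the set $\{|v|\le4\epsilon z^2\}$ invariant. This set has measure $4\epsilon/3>\epsilon$, and at time $\tau$ it has been mapped into
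$$K=\{|v|\le4\epsilon\,4^{-\tau},\ 0\le z\le2^{-\tau}\},\qquad\mu(K)=4\epsilon\,8^{-\tau}.$$
Each map $f(\cdot,u)$ is injective with Jacobian determinant $1/4$. A fixed input sequence therefore visits $K$ by time $H$ with probability at most
$$\sum_{t=0}^H4^t\mu(K)\le\frac{16}3\,\epsilon\,2^{-H}8^{-T}.$$
Mark $K$ and apply Lemma 6. ∎

For fixed $\ell$, inequalities (1)–(3) show that $O(2^H\lambda^T/\epsilon)$ samples suffice on this class. When $T\le1/\epsilon$, this matches Proposition 12 up to a constant factor. Every Jacobian of (10) has $\Lambda_-=4$, while the cost grows as $8^T$. Thus Theorem 5 does not extend to nonlinear systems by linearization.

## 7 Discussion and Concluding Remarks

For random exploration over the nonlinear class treated in [1], the factor $q$ per time step is unavoidable in general, even if only static feedback is of interest. Under Assumption 1, the worst-case exponential cost of extending the horizon is the volume contraction on the stable subspace. Feedback adds a further factor, whose worst-case order for rational data is $\exp(\Theta(\sqrt{\tau\log\tau}))$.

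Three limitations remain. For arbitrary real data, the exponents of our subexponential bounds differ by a factor $\sqrt{\log\tau}$. The constants and the power of $1/\epsilon$ in (6) are not optimized, so we claim no numerical improvement at the short horizons of the experiments in [1]. Finally, the lower bounds are worst-case statements, and the hardest member of a class depends on the horizon.

## Appendix

**Proof of Proposition 4.** We may assume $T\ge2$. Extend the affine dynamics to $\mathbb R^n$, without absorption. The original outputs until time $t$ are determined by the signs of $c_i^\top x_s-d_i$, $s\le t$, along the extended trajectory. Hence so is $u_t$.

*Step 1: coordinates adapted to the expansion.* Choose orthonormal coordinates in which $A$ has real Schur form, with eigenvalue moduli nondecreasing along the diagonal. Put $R_a=\max(1,|\xi_a|)$ and
$$R=\operatorname{diag}(R_a),\qquad D_t=\operatorname{diag}\big(2^{-\lceil t\log_2R_a\rceil}\big),\qquad w_{i,t}=\|c_i^\top A^tD_t\|_1>0,$$
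where $\|\cdot\|_1$ is the sum of the absolute values of the entries. We claim that
$$w_{i,t'}\le\kappa\,w_{i,t}\quad(0\le t\le t'\le T),\qquad\kappa\doteq2\sqrt n\,(1+\sqrt nLT)^{n-1}. \tag{11}$$

Let $S_j=R^jAR^{-j-1}$. The diagonal entries of $D_tR^t$ lie in $(1/2,1]$, so
$$\|D_t^{-1}A^{t'-t}D_{t'}\|\le2\|S_tS_{t+1}\cdots S_{t'-1}\|.$$
A block-diagonal unitary change of basis makes $A$ upper triangular and leaves $R$ unchanged. In that basis, the diagonal part of $S_j$ has norm at most $1$. Since $1\le R_a\le R_b$ for $a\le b$, its strictly upper triangular part has norm at most the Frobenius norm of $A$, hence at most $\sqrt nL$.

Expand the product. Terms with $n$ or more strictly upper triangular factors vanish, so its norm is at most
$$\sum_{a<n}\binom Ta(\sqrt nL)^a\le(1+\sqrt nLT)^{n-1}.$$
Now (11) follows from $c_i^\top A^{t'}D_{t'}=(c_i^\top A^tD_t)(D_t^{-1}A^{t'-t}D_{t'})$.

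*Step 2: short input sequences act at few scales.* Let $B$ be the least power of two with
$$B\ge\max\{2^{16},\ \kappa,\ 5qT,\ (3nFT)^2\}.$$
Then $\log B=O(\log T)$. Fix an integer $1\le k\le T$, and set
$$\Delta_i=\Big\{\Big|\sum_{s=0}^{k-1}c_i^\top A^s(b_{u_s}-b_{u_s'})\Big|:\ \mathbf u,\mathbf u'\in\mathcal U^k\Big\}\setminus\{0\}.$$
Let $G$ be the greatest length of a sequence $a_1,a_2,\dots$ in a single $\Delta_i$ with $a_{g+1}\le a_g/B$ for every $g$. We claim that
$$G<2qk. \tag{12}$$
This is the variant of Goemans' lemma mentioned in the Introduction.

Suppose there is such a sequence of length $2qk$. The $B^{2qk}$ sums $\sum_gn_ga_g$, with $n_g\in\{0,\dots,B-1\}$, are distinct, because $(B-1)\sum_{g'>g}a_{g'}<a_g$. On the other hand, each $a_g$ is a combination of the $qk$ numbers $c_i^\top A^sb_u$ with coefficients in $\{0,\pm1\}$. Each sum is thus an integer combination of these numbers with coefficients of modulus at most $2qk(B-1)$. There are at most $(4qkB)^{qk}$ such combinations. This gives $B\le4qk$, a contradiction.

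For rational data, clearing denominators shows that $\Delta_i\subset[\exp(-C_1k),\exp(C_1k)]$, where $C_1$ depends only on $A,b_u,c_i$. In that case we also have
$$G\le1+2C_1k/\log B. \tag{13}$$

*Step 3: a refinement process.* A $(t,j)$-*box* is a set $B^{-j}D_t(z+(0,1)^n)$ with $z\in\mathbb Z^n$. Discard the null set formed by the boundaries of all boxes, and write $Q_{t,j}$ for the $(t,j)$-box containing $x_0$. All side lengths are powers of two, so these boxes are nested as either index increases.

Let $\Omega$ be the union of the $(0,0)$-boxes meeting $\mathcal X$, with uniform probability measure $\mathbb P$. For some $C_0\ge1$ depending only on $\mathcal X$, we have $\operatorname{vol}\Omega\le C_0$ and $\mu\le C_0\mathbb P$.

To each $x_0\in\Omega$ we associate a path of pairs $(t,j)$, called *time* and *level*, starting at $(0,0)$. The path maintains the following invariant: at $(t,j)$, all signs before time $t$ are constant over the initial states in $Q_{t,j}$. The inputs $u_0,\dots,u_{t-1}$ are then constant there too, so $x_t$ is an affine function on this box.

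Say that $i$ *cuts* the box if $c_i^\top x_t-d_i$ has a zero in it. If some $i$ cuts, the path moves to $(t,j+1)$. Otherwise it moves to $(t+1,j)$. Both moves preserve the invariant. The path stops on reaching time $T$. Let $J\le\infty$ be the supremum of its levels, and let $t_j$ be the time at which it enters level $j$.

If the path reaches $(t,j)$, then all points of $Q_{t,j}$ have the same path up to that pair. Consequently, the boxes at which paths enter level $j$, or stop before doing so, partition $\Omega$. These partitions generate an increasing sequence of $\sigma$-algebras $\mathcal F_j$. Conditionally on $\mathcal F_j$, the initial state is uniform on its box.

*Step 4: three kinds of level.* A level $1\le j<J$ is left at time $t=t_{j+1}$. Call it

- *slow* if $t_{j+1}-t_{j-1}>k$;
- *resonant* if $\Delta_i$ meets $(B^{-j}w_{i,t},\,B^{-j+1}w_{i,t}]$ for some $i$;
- *exceptional* if it is neither slow nor resonant.

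The differences $t_{j+1}-t_{j-1}$ sum to at most $2T$, so at most $2T/k$ levels are slow.

Suppose that levels $j$ and $j'\ge j+3$ are resonant for the same $i$. Let $t\le t'$ be their exit times, and let $a,a'\in\Delta_i$ lie in the corresponding intervals. By (11) and $\kappa\le B$,
$$a'\le B^{-j-2}w_{i,t'}\le B^{-j-1}w_{i,t}<a/B.$$
Each residue class modulo $3$ therefore contains at most $G$ levels that are resonant for $i$. In total, at most $3FG$ levels are resonant.

For the remaining levels, we show that
$$\mathbb P(j\text{ is exceptional}\mid\mathcal F_{j-1})\le B^{-1/2}. \tag{14}$$
Condition on a box at which the path enters level $j-1$, at time $s$. The inputs before time $s$ are then fixed. Fix $i$ and a time $t<T$ with $s\le t\le s+k$. Put
$$\phi(x)=c_i^\top A^tx,\qquad w=B^{-j+1}w_{i,t},$$
and suppose that $\Delta_i$ misses $(w/B,w]$.

For each choice of $u_s,\dots,u_{t-1}$, the equation $c_i^\top x_t=d_i$ takes the form $\phi(x_0)=\vartheta$. Let $\Theta$ be the set of all these thresholds. It is fixed by the conditioning. Since $t-s\le k$, the distance between two distinct thresholds belongs to $\Delta_i$.

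Condition further on $Q=Q_{t,j-1}$. The interval $\phi(Q)$ has length $w$, so $\Theta\cap\phi(Q)$ has diameter at most $w/B$. If the path reaches $(t,j)$ and $i$ cuts there, then $\phi(x_0)$ is within $w/B$ of this set. It must therefore lie in an interval of length $3w/B$ determined by the conditioning.

On $Q$, the variable $\phi(x_0)$ is a sum of at most $n$ independent uniform variables, one of which has range at least $w/n$. Its density is thus at most $n/w$, and the cut has conditional probability at most $3n/B$. An exceptional level requires such a cut for one of at most $FT$ pairs $(i,t)$. Since $3nFT/B\le B^{-1/2}$, this proves (14).

*Step 5: counting.* Put $m_0=4T/k+6FG$, and let $m\ge m_0$ be an integer. If $J>m$, then at least $m/2$ of the levels $1,\dots,m$ are exceptional. At least $m/4$ of those have the same parity.

The event that $j$ is exceptional belongs to $\mathcal F_{j+1}$. By (14), any fixed set $I$ of levels of one parity is entirely exceptional with probability at most $B^{-|I|/2}$. A union bound over $I$ gives
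$$\mathbb P(J>m)\le2^mB^{-m/8}\le B^{-m/16}.$$
Take $m=\lceil m_0+16\log(C_0/\delta)/\log B\rceil$. Let $E\subset\mathcal X$ consist of the points with $J>m$ and the discarded null set. Then $\mu(E)\le\delta$.

For $x_0\notin E$ and $t\le T$, the path visits $(t,j)$ for some $j\le m$. By the invariant, $u_0\dots u_{t-1}$ is constant on $Q_{t,m}$. The number of input sequences is therefore at most the number of $(t,m)$-boxes in $\Omega$, which is at most
$$C_02^nB^{nm}\Lambda_+^t\le C_02^nB^{n(m_0+1)}(C_0/\delta)^{16n}\Lambda_+^t.$$
With $k=\lceil\sqrt T\rceil$, (12) gives $m_0\log B=O(\sqrt T\log T)$. For rational data, take $k=\lceil\sqrt{T\log T}\rceil$. Then (13) gives
$$m_0\log B=O\Big(\frac{T\log T}k+k+\log T\Big)=O(\sqrt{T\log T}).$$
In both cases the constants have the stated dependence. ∎

**Proof of Proposition 9.** Let $k=\lceil\sqrt{\tau\log\tau}\rceil$. By *steering with target $v$* we mean applying the $k$ inputs of Lemma 8. Started at $z$, this ends within $\rho_k$ of $\omega^kz+v$, and all earlier states have modulus less than $|z|+2$.

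*Step 1: measuring an angle.* Let $\alpha$ be the largest angular gap between the points $1,\omega,\dots,\omega^{k-1}$. We use the following consequence of Baker's theorem [14, Theorem 3.1]: if an algebraic number $\omega$ of modulus one is not a root of unity, there is $C_2$ such that $|\omega^s-1|\ge(s+1)^{-C_2}$ for all $s\ge1$. It applies here because the only roots of unity in $\mathbb Q(\mathrm i)$ are $\pm1,\pm\mathrm i$.

For every integer $P\ge2$, the pigeonhole principle and this estimate give $1\le s\le P$ with
$$(P+1)^{-C_2}\le|\arg\omega^s|\le2\pi/P.$$
The first $O(P^{C_2})$ powers of $\omega^s$ then leave no gap larger than $2\pi/P$. Hence
$$\alpha=O(k^{-1/(C_2+1)}). \tag{15}$$

Suppose that $v,v'\ne0$ give the same answers to the tests $\operatorname{Im}(\omega^tv)\ge0$ and $\operatorname{Im}(\omega^tv')\ge0$ at $k$ consecutive times. Then the angle between them is at most $\alpha$. Otherwise, one of the directions $\omega^{-t}$ lies strictly inside a shortest arc joining their directions, and the corresponding test separates them.

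*Step 2: one round of triangulation.* Suppose the controller knows that the current state $\zeta$ satisfies $|\zeta|\le r$, where $\rho_k\le r\le2$. Count time from the start of the round, and proceed as follows.

1. Steer with target $6r\omega^k$. Then $z_k=\omega^k(\zeta+a)$ for a known $a$ with $|a-6r|\le r$.
2. Apply zero input for $k$ steps, recording whether $\operatorname{Im}z_t\ge0$.
3. Steer with target $\omega^{3k}(6r\mathrm i-a)$. Then $z_{3k}=\omega^{3k}(\zeta+a')$ for a known $a'$ with $|a'-6r\mathrm i|\le r$.
4. Apply zero input for $k$ steps, recording the same test.
5. Choose any $\zeta'$ with $|\zeta'|\le r$ that would have given both records. Steer with target $-\omega^{5k}(\zeta'+a')$.

All targets have modulus at most $13r\le26$. All states have modulus at most $8r+2\le18$, so they remain in $\mathcal X$.

Put $\chi=\zeta'-\zeta$, $v=\zeta+a$ and $v'=\zeta'+a$. Both $v$ and $v'$ have modulus between $4r$ and $8r$. By the first record and Step 1,
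$$|\operatorname{Im}(\chi\bar v)|=|\operatorname{Im}(v'\bar v)|\le64r^2\alpha.$$
Since $|v-6r|\le2r$, this gives $6|\operatorname{Im}\chi|\le64r\alpha+2|\chi|$. The second record gives the same bound for $6|\operatorname{Re}\chi|$. Adding the two inequalities yields $|\chi|\le64r\alpha$. The round therefore ends with
$$|z_{5k}|\le r'\doteq64\alpha r+\rho_k.$$
For large $\tau$ we have $64\alpha\le1/2$. Then $\rho_k\le r'\le2$, and another round can begin.

*Step 3: the controller.* At time $0$, observe the grid cell, with center $z^*$, and apply a Gaussian integer nearest to $-\omega z^*$. This input has modulus less than $30$ and gives $|z_1|\le\sqrt2$.

Starting with $r=2$, perform $j=\lfloor(\tau-1-k)/(5k)\rfloor$ rounds. Apply zero input until time $\tau-k$, and then steer with target $\theta$. The result satisfies
$$|z_\tau-\theta|\le2(64\alpha)^j+3\rho_k.$$
Here $j=\Theta(\sqrt{\tau/\log\tau})$, and (15) gives $\log(1/(64\alpha))=\Omega(\log\tau)$. Both terms are therefore $\exp(-\Omega(\sqrt{\tau\log\tau}))$. ∎
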